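\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cX}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Statistical Curvature and a Sharp Threshold\\ for Local Refinement in Simulation-Based Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

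\begin{document}
\maketitle

\begin{abstract}
An amortized posterior can be refined by approximate Bayesian computation (ABC) with a learned summary. The refinement has a tolerance error, which is usually reduced by lowering the acceptance rate $\tau$. We study how small this error can be, over all summaries and kernels, for $n$ i.i.d.\ observations from a regular $d$-parameter model. While $\tau\gg n^{-d/4}$, nothing improves on the familiar order $\tau^{2/d}$. At the scale $n^{-d/4}$ there is a sharp threshold: below $\kappa n^{-d/4}$ the error can be made smaller than every power of $n$, and above it this is impossible. The constant $\kappa$ is given by a variational problem over heat polynomials. It is positive exactly when the second fundamental form of the model is positive definite in some normal direction. Thus it vanishes for full exponential families and is positive for the Cauchy location model. For every regular model we also give a determinant formula for the optimal order of $\tau$ at errors above $1/n$. Finally, we show that the maximum likelihood estimator is too small a summary to reach this accuracy at rate $n^{-d/4}$, and that one additional coordinate is enough.
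\end{abstract}

\section{Introduction}

Simulation-based inference approximates a posterior using only draws from the model. In the framework of \citet{LT}, a summary network compresses $n$ observations into a vector in $\R^p$, and an inference network turns this vector into a distribution for $\theta\in\R^d$. The result is then refined for the observed dataset by ABC, which retains parameters whose simulated summaries fall near the observed one. The tolerance is tuned so that a prescribed fraction $\tau$ of posterior-predictive simulations falls within it.

The theory of \citet{LT} concerns the first stage. For regular models it uses a $d$-dimensional summary that imitates the maximum likelihood estimator (MLE), and it reaches a rescaled maximum mean discrepancy (MMD) of order $n^{-1/2}$ up to a logarithm. Their experiments use $p=2d$ and a small fixed $\tau$, and show overcoverage that they tentatively attribute to the tolerance. The summary is trained for exact conditioning, although the second stage uses it with a positive tolerance. This suggests a question. \emph{If the summary and the kernel were designed for the refinement itself, how accurate could it be as $n$ grows, and would coordinates beyond the first $d$ be of any use?}

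Standard ABC theory suggests that the best error is of order $\tau^{2/d}$, and that extra coordinates only make matching harder. A simple example points the other way. Consider linear regression with standard Gaussian noise and random covariates that have a density. Given the covariates, the MLE has law $N(\theta,\wh J^{-1})$, where $\wh J$ is the observed information. Mark observed quantities by a star, and accept a simulated dataset with probability
\begin{equation}\label{eq:reg}
\one\{\wh J\succ \wh J_*\}\exp\Big\{-\tfrac12(\wh\theta-\wh\theta_*)^T\big(\wh J_*^{-1}-\wh J^{-1}\big)^{-1}(\wh\theta-\wh\theta_*)\Big\}.
\end{equation}
By Gaussian convolution, the expectation of \eqref{eq:reg} under $\theta$ is proportional to the observed likelihood. The accepted datasets are more informative than the observed one, and this offsets the blurring caused by the tolerance. Since $\wh J-\wh J_*$ is of order $\sqrt n$, the bandwidth is $n^{-3/4}$, against a posterior spread of $n^{-1/2}$. The acceptance rate is therefore of order $n^{-d/4}$. This calculation relies on an exactly Gaussian likelihood. We determine what remains of it in a general regular model.

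\subsection{Main Contribution}

Our results involve one geometric object, the \emph{curvature space} $\cC$. It consists of the directions in which the observed information fluctuates when the score is held fixed.

Theorem~\ref{thm:order} gives the optimal order of the acceptance rate at any error $1/n\ll\delta\ll1$, as a maximal determinant over $\cC$. Theorem~\ref{thm:sharp}, our main result, gives exact constants at the scale $n^{-d/4}$. It shows that an acceptance rate of this order is compatible with every polynomial accuracy if and only if $\cC$ contains a positive definite matrix. For $d=1$ the condition says that the statistical curvature of \citet{Efron} is nonzero. Curvature is what keeps the MLE from being sufficient, so the feature that obstructs the first stage helps the second. Theorem~\ref{thm:dim} shows that a summary of dimension $d+1$ can exploit curvature, while the MLE alone cannot.

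The impossibility results in Theorems~\ref{thm:order} and~\ref{thm:sharp} cover summaries of any dimension, including those retrained on the observation. We assume no sufficient statistic and no Cram\'er condition. The constructions are population-level: they use derivatives of the likelihood, and we do not study how to learn them from simulations.

\subsection{Related Works}

For a fixed model and a $p$-dimensional summary, \citet{BVW} prove that tolerance $\epsilon$ gives bias of order $\epsilon^2$ at cost $\epsilon^{-p}$; see also \citet{FP}. \citet{Spil} compares spherical and ellipsoidal acceptance regions by relative entropy and rejection rate. For large $n$, \citet{FMRR} and \citet{LFa,LFb} show that standard ABC has the correct limiting shape only if its acceptance rate vanishes. These are the closest results to ours. They treat given summaries and standard kernels, and the large-sample ones are first order, so curvature does not enter.

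Other work changes the procedure or its target. Regression adjustment moves the accepted parameters \citep{LFb}, debiasing uses signed weights \citep{TK}, and \citet{Wilk} interprets ABC as exact for a noisy model. We keep the original posterior and nonnegative weights, which ABC--MCMC requires. \citet{JT} study this nonnegativity constraint in a black-box setting. \citet{BPS} study the information budget of a summary under exact conditioning.

Several ingredients are classical. Supplementing the MLE by likelihood derivatives goes back to \citet{Fisher}, and the associated geometry to \citet{Efron}, \citet{EH} and \citet{Amari}. There the purpose is to recover lost information. Heat polynomials are studied by \citet{RW}. Our duality step is a generalized Neyman--Pearson argument \citep{DW}, and our local limit lemma uses the Fourier method in \citet[Chapter~10]{Breiman}.

\subsection{Notation}

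We write $x_*\in\cX^n$ for the observed dataset, $y$ for a generic dataset and $Y$ for a simulated one. The symbols $\E_\theta$ and $\PP_\theta$ refer to simulation at $\theta$, and $\E_*=\E_{\theta_*}$. The norm $\|\cdot\|$ is Euclidean, also for matrices and tensors. We use $\succ$ for the positive definite order, $a_+=\max(a,0)$, and $\Pi(f)=\int f\,\dd\Pi$. Constants $c,C$, and those in $\lesssim$ and $\asymp$, do not depend on $n$. We write $a_n\ll b_n$ for $a_n=o(b_n)$.

\subsection{Organization}

Section~\ref{sec:setup} formulates the problem. Section~\ref{sec:theory} states the results and gives examples, and Section~\ref{sec:disc} discusses what is left open. The proofs are in the appendices.

\section{Local Refinement and Curvature}\label{sec:setup}

\subsection{Acceptance Rules}

Let $\pi$ be the prior density and $\mu_*$ the posterior given $x_*$. A \emph{rule} is a measurable function $w:\cX^n\to[0,1]$ that is not almost everywhere zero. It may depend on $x_*$ in any way. Its ABC posterior and its posterior-predictive acceptance rate are
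\[
\mu_w(\dd\theta)\propto\pi(\theta)\,\E_\theta[w(Y)]\,\dd\theta,\qquad
\tau(w)=\int\E_\theta[w(Y)]\,\mu_*(\dd\theta).
\]
The ABC--MCMC stage of \citet{LT} targets $\mu_w$ with $w(y)=k(\|S(y)-S(x_*)\|/\epsilon)$, whether or not the summary $S$ has been retrained. For the indicator kernel and an exact amortized posterior, $\tau(w)$ is the population version of their quantile level.

Let $\cD(w)$ be the discrepancy between $\mu_w$ and $\mu_*$. All results hold for both of the following choices: total variation, and $n^{-d/4}\,\mathrm{MMD}_h$ for the Gaussian density kernel with bandwidth $h=\wt h/\sqrt n$ and $\wt h>0$ fixed. The latter is the square root of the criterion in Corollary~2 of \citet{LT}. It equals $\mathrm{MMD}_{\wt h}$ between the laws of $\sqrt n\,\theta$, and is at most a constant times total variation. We study
\[
\tau_n^*(\delta)=\sup\{\tau(w):\cD(w)\le\delta\},\qquad
\delta_n^*(\tau)=\inf\{\cD(w):\tau(w)\ge\tau\},
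\]
with $\sup\emptyset=0$.

\subsection{The Curvature Space}

Let $\Theta\subset\R^d$ be a compact box and $\theta_*$ an interior point. The observations are i.i.d.\ from $P_\theta$, which has a positive density $p(x|\theta)$ with respect to a $\sigma$-finite measure. Put $\ell(x,\theta)=\log p(x|\theta)$.

\begin{assumption}\label{ass}
The prior density is positive and continuous on $\Theta$, and $\mathrm{KL}(P_\theta\|P_{\theta'})\ge c\|\theta-\theta'\|^2$ for all $\theta,\theta'$. The function $\ell(x,\cdot)$ is smooth, and
$\sup_{\theta'}\E_{\theta'}\sup_\theta\|\nabla^j\ell(X,\theta)\|^q<\infty$ for all $j,q\ge1$.
\end{assumption}

Let $\cI\succ0$ be the Fisher information at $\theta_*$. Define
\[
H(x)=\nabla^2\ell(x,\theta_*)+\cI-\Gamma\,\nabla\ell(x,\theta_*),
\]
where $\Gamma$ is the linear map from vectors to symmetric matrices that makes $H(X)$ uncorrelated with the score under $P_{\theta_*}$. This is the second fundamental form of the model for the exponential connection \citep{Amari}. The \emph{curvature space} $\cC$ is the smallest linear space that contains $H(X)$ almost surely. After removing a null set, $H(x)\in\cC$ for all $x$. Let $G$ be the centered Gaussian matrix with the covariance of $H(X)$, which is nondegenerate on $\cC$. We call the model \emph{definitely curved} at $\theta_*$ if $\cC$ contains a positive definite matrix.

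For a dataset $y$, put $U(y)=n^{-1/2}\sum_i\nabla\ell(y_i,\theta_*)$, $\bar H(y)=n^{-1/2}\sum_iH(y_i)$, and
\[
\xi_{j_0}(y)=1+\max_{1\le j\le j_0}\sup_{\theta\in\Theta}\Big\|\frac1{\sqrt n}\sum_{i=1}^n\big\{\nabla^j\ell(y_i,\theta)-\E_*\nabla^j\ell(X,\theta)\big\}\Big\|.
\]

\begin{assumption}\label{ass:obs}
As $n\to\infty$, each $\xi_{j_0}(x_*)$ stays bounded and $\bar H(x_*)$ converges to some $H_*\in\cC$.
\end{assumption}

This describes typical observations. For data drawn at $\theta_*$, each $\xi_{j_0}$ is tight (Lemma~\ref{lem:basic}) and $\bar H$ converges in law to $G$. Both assumptions are in force from now on.

\section{Theoretical Investigation}\label{sec:theory}

\subsection{The Optimal Order}

\begin{theorem}[Determinant formula]\label{thm:order}
If $1/n\ll\delta_n\ll1$, then $\tau_n^*(\delta_n)\asymp\Delta_n(\delta_n)$, where
\[
\Delta_n(\delta)=\max\big\{\det(\delta I_d+A)^{1/2}:\ A\in\cC,\ \|A\|\le n^{-1/2},\ \delta I_d+A\succeq0\big\}.
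\]
\end{theorem}

The matrix $\delta I_d+A$ plays the role of the covariance of the accepted scores. The part $\delta I_d$ is paid for in error, and the part $A$ is offset by additional observed information.

\begin{remark}
We always have $\delta^{d/2}\le\Delta_n(\delta)\le(\delta+n^{-1/2})^{d/2}$. Hence any rules with $\tau(w_n)\gg n^{-d/4}$ satisfy $\cD(w_n)\gtrsim\tau(w_n)^{2/d}$, whatever the summary. In particular, the target of the refinement can match the amortized error $n^{-1/2}$ only if $\tau\lesssim n^{-d/4}$.
\end{remark}

\subsection{The Sharp Threshold}

For a multi-index $\alpha$, define the heat polynomial
\[
B_\alpha(v,A)=\partial_\zeta^\alpha\exp\big(\zeta^Tv+\tfrac12\zeta^TA\zeta\big)\Big|_{\zeta=0},\qquad (v,A)\in\R^d\times\cC.
\]
For $d=1$ the first three are $v$, $v^2+A$ and $v^3+3vA$. Let $\cH_m$ be the span of the $B_\alpha$ with $1\le|\alpha|\le2m$. Let $\lambda$ be the product of Lebesgue measure on $\R^d$ and the law of $G-H_*$. Set
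\begin{equation}\label{eq:kappa}
\kappa_m=c_\cI\inf_{P\in\cH_m}\int(1+P)_+\,\dd\lambda,\qquad c_\cI=\det(4\pi\cI)^{-1/2}.
\end{equation}
Then $\infty=\kappa_0>\kappa_1\ge\kappa_2\ge\cdots$. Let $\kappa=\lim_m\kappa_m$.

\begin{theorem}[Exact constants]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] If $m\ge1$ and $n^{-(m+1)/2}\ll\delta_n\ll n^{-m/2}$, then $n^{d/4}\,\tau_n^*(\delta_n)\to\kappa_m$.
\item[(b)] If the model is definitely curved at $\theta_*$, then
\[
\kappa\ge\det(2\cI)^{-1/2}\,\E\big[\det(H_*-G)^{1/2}\,\one\{G\prec H_*\}\big]>0.
\]
Otherwise $\kappa_1=0$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Threshold]\label{cor}
Let $t>0$ and $m\ge1$. Then $\delta_n^*(tn^{-d/4})\gtrsim n^{-m/2}$ if $t>\kappa_m$, and $\delta_n^*(tn^{-d/4})\lesssim n^{-m/2}$ if $t<\kappa_{m-1}$. In particular, $\delta_n^*(tn^{-d/4})$ decays faster than every power of $n$ when $t<\kappa$, and does not when $t>\kappa$.
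\end{corollary}

\begin{remark}
The ABC posterior is accurate when the ratio of simulated to observed likelihood, averaged over accepted datasets, is nearly constant in $\theta$. On the posterior scale, the $j$th derivative of its logarithm is of order $n^{-(j-1)/2}$. If scores are matched to within $n^{-1/4}$, the square of the first derivative balances the second, and all higher derivatives are relatively negligible. The Taylor coefficients of the ratio are then rescaled heat polynomials. A nonnegative weight can cancel any finite number of them if no nontrivial combination has a fixed sign. Definite curvature guarantees this.
\end{remark}

\subsection{One Additional Summary Coordinate}

Let $\wh\theta(y)$ be a measurable MLE and $\wh J(y)=-\sum_i\nabla^2\ell(y_i,\wh\theta(y))$. For a symmetric matrix $\Omega$, define
\[
S_0(y)=n^{3/4}\wh\theta(y)\in\R^d,\qquad S_\Omega(y)=\big(S_0(y),\ n^{-1/2}\tr(\Omega\wh J(y))\big)\in\R^{d+1}.
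\]
By \emph{kernel rules on $S$} we mean rules $w_n(y)=k_n(S(y)-S(x_*))$ whose kernels $k_n$ take values in $[0,1]$ and are Lipschitz uniformly in $n$.

\begin{theorem}[Summary dimension]\label{thm:dim}
Suppose the model is definitely curved at $\theta_*$. Choose $\Omega$ with $\E[\tr(\Omega G)\,G]\succ0$, which is possible because $G$ is nondegenerate on $\cC$.
\begin{enumerate}
\item[(a)] For every $q$ there are kernel rules on $S_\Omega$ with $\cD(w_n)=O(n^{-q})$ and $\tau(w_n)\gtrsim n^{-d/4}$.
\item[(b)] There is a $q$ such that all kernel rules on $S_0$ with $\cD(w_n)=O(n^{-q})$ have $\tau(w_n)=o(n^{-d/4})$.
\end{enumerate}
\end{theorem}

\begin{remark}
The error in (a) is measured from the full posterior, although $S_\Omega$ is generally not sufficient. This does not conflict with Property~3 of \citet{LT}, which concerns estimators that see the \emph{observed} data only through the summary. Here only the simulated data are compressed. The kernel is not radial, and its shape depends on higher derivatives of the observed likelihood.
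\end{remark}

\subsection{Example 1: Models That Are Not Definitely Curved}

Suppose $\cC$ contains no nonzero positive semidefinite matrix. By compactness, $A\in\cC$ and $A\succeq-\delta I_d$ imply $\|A\|\lesssim\delta$. Hence $\tau_n^*(\delta_n)\asymp\delta_n^{d/2}$ throughout the range of Theorem~\ref{thm:order}. This covers full exponential families, where $\cC=\{0\}$. It also covers Student $t$ location--scale models. There the Laplacian of $\ell$ in the two parameters does not depend on $x$, so every matrix in $\cC$ has trace zero.

Intermediate orders also occur. In the regression model of the introduction, replace the first covariate by an intercept. Then $\cC=\{A:A_{11}=0\}$, and Hadamard's inequality gives $\Delta_n(\delta)\asymp\delta^{1/2}(\delta+n^{-1/2})^{(d-1)/2}$.

\subsection{Example 2: Definitely Curved Models}

If the constant function and the distinct first and second derivatives of $\ell$ are linearly independent in $L_2(P_{\theta_*})$, then $\cC$ contains all symmetric matrices. For $d=1$, let $\gamma=\Var(H(X))^{1/2}/\cI>0$ be Efron's curvature, and let $a=-H_*/(\gamma\cI)$ be the limit of the Efron--Hinkley ancillary. With $Z$ standard normal, Theorem~\ref{thm:sharp}(b) and \eqref{eq:kappa} give
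\[
\sqrt{\gamma/2}\;\E(Z-a)_+^{1/2}\ \le\ \kappa\ \le\ \kappa_1=\frac23\sqrt{\frac\gamma\pi}\,\inf_{b>0}\,b^{-1/2}\,\E\big(1+b(Z-a)\big)_+^{3/2}.
\]

The Cauchy location model has $\gamma^2=5/2$, so $\kappa>0$. It also shows that accuracy to every polynomial order cannot be strengthened to exactness in general. An exact rule would satisfy $\E_\theta w=c\prod_ip(x_{*i}|\theta)$ with $c>0$. Both sides extend analytically to the strip $|\mathrm{Im}\,\theta|<1$. At $\theta=x_{*1}+\mathrm i(1-\eta)$, as $\eta\downarrow0$, the left side is $O(\log^n(1/\eta))$ because $w$ is bounded. The right side has modulus at least of order $1/\eta$, a contradiction.

\section{Discussion}\label{sec:disc}

A summary has different roles in the two stages. In amortized inference, a coordinate beyond the MLE helps by adding information. In refinement, it also lets the sampler select datasets that are more informative than the observed one. The gain begins at error $n^{-1/2}$, which is where the existing amortized guarantee ends.

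We leave three questions open. The first is how many simulations are needed to learn the kernels of Theorem~\ref{thm:dim} jointly with the summary. The second is the true size of the error below the threshold in analytic models. The third is the optimal order for $\delta\lesssim1/n$ without definite curvature, where discrete and continuous data may behave differently.

\begin{thebibliography}{99}
\bibitem[Amari(1985)]{Amari} S.~Amari. \emph{Differential-Geometrical Methods in Statistics}. Springer, 1985.
\bibitem[Bansal et~al.(2026)]{BPS} V.~Bansal, P.~Sharma Poudel and J.~G. Scott. Intrinsic information rates of summaries in simulation-based inference. arXiv:2610.34703, 2026.
\bibitem[Barber et~al.(2015)]{BVW} S.~Barber, J.~Voss and M.~Webster. The rate of convergence for approximate Bayesian computation. \emph{Electron. J. Stat.}, 9, 2015.
\bibitem[Breiman(1968)]{Breiman} L.~Breiman. \emph{Probability}. Addison-Wesley, 1968.
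\bibitem[Dantzig and Wald(1951)]{DW} G.~B. Dantzig and A.~Wald. On the fundamental lemma of Neyman and Pearson. \emph{Ann. Math. Statist.}, 22, 1951.
\bibitem[Efron(1975)]{Efron} B.~Efron. Defining the curvature of a statistical problem (with applications to second order efficiency). \emph{Ann. Statist.}, 3, 1975.
\bibitem[Efron and Hinkley(1978)]{EH} B.~Efron and D.~V. Hinkley. Assessing the accuracy of the maximum likelihood estimator: observed versus expected Fisher information. \emph{Biometrika}, 65, 1978.
\bibitem[Fearnhead and Prangle(2012)]{FP} P.~Fearnhead and D.~Prangle. Constructing summary statistics for approximate Bayesian computation: semi-automatic approximate Bayesian computation. \emph{J. R. Stat. Soc. B}, 74, 2012.
\bibitem[Fisher(1925)]{Fisher} R.~A. Fisher. Theory of statistical estimation. \emph{Proc. Cambridge Philos. Soc.}, 22, 1925.
\bibitem[Frazier et~al.(2018)]{FMRR} D.~T. Frazier, G.~M. Martin, C.~P. Robert and J.~Rousseau. Asymptotic properties of approximate Bayesian computation. \emph{Biometrika}, 105, 2018.
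\bibitem[Jacob and Thiery(2015)]{JT} P.~E. Jacob and A.~H. Thiery. On nonnegative unbiased estimators. \emph{Ann. Statist.}, 43, 2015.
\bibitem[Li and Tang(2026)]{LT} R.~Li and R.~Tang. Neural estimation of summary statistics for simulation-based inference with non-asymptotic guarantees. arXiv:2610.13031, 2026.
\bibitem[Li and Fearnhead(2018a)]{LFa} W.~Li and P.~Fearnhead. On the asymptotic efficiency of approximate Bayesian computation estimators. \emph{Biometrika}, 105, 2018.
\bibitem[Li and Fearnhead(2018b)]{LFb} W.~Li and P.~Fearnhead. Convergence of regression-adjusted approximate Bayesian computation. \emph{Biometrika}, 105, 2018.
\bibitem[Rosenbloom and Widder(1959)]{RW} P.~C. Rosenbloom and D.~V. Widder. Expansions in terms of heat polynomials and associated functions. \emph{Trans. Amer. Math. Soc.}, 92, 1959.
\bibitem[Spiliopoulos(2018)]{Spil} K.~Spiliopoulos. Information geometry for approximate Bayesian computation. arXiv:1812.02127, 2018.
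\bibitem[Tran and Kohn(2015)]{TK} M.-N. Tran and R.~Kohn. Exact ABC using importance sampling. arXiv preprint, 2015.
\bibitem[Wilkinson(2013)]{Wilk} R.~D. Wilkinson. Approximate Bayesian computation (ABC) gives exact results under the assumption of model error. \emph{Stat. Appl. Genet. Mol. Biol.}, 12, 2013.
\end{thebibliography}

\appendix

\section{Proof of Main Results}

\subsection{Preliminaries}

Every claim can be checked along subsequences. We therefore assume $U(x_*)\to U_*$, pass to further subsequences freely, and take $n$ large. Put $z_*=\cI^{-1}U_*$, and let $\phi_*$ be the $N(0,\cI)$ density at $U_*$. Fix $j_0\ge5$ larger than every Taylor order $K$ in use, and write
\[
\xi=\xi_{j_0},\qquad \cG=\{y:\xi(y)\le n^{1/20}\}.
\]

We work with $z=\sqrt n(\theta-\theta_*)$, which ranges over $\Theta_n=\sqrt n(\Theta-\theta_*)$. Let $\Lambda_y(z)=\prod_ip(y_i|\theta)/p(y_i|\theta_*)$, extended by zero outside $\Theta_n$. Put $\Lambda_*=\Lambda_{x_*}$, and $R_y=\Lambda_y/\Lambda_*$ on $\Theta_n$. Let $\Pi_y$, $\Pi_*$ and $\Pi_w$ be the laws of $z$ under the posterior given $y$, under $\mu_*$ and under $\mu_w$. Define $M(w)=\E_*[w(Y)\,\Pi_*(R_Y)]$. Since $\E_\theta w=\Lambda_*(z)\,\E_*[wR_Y(z)]$,
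\begin{equation}\label{eq:id}
\Pi_y=\frac{R_y\,\Pi_*}{\Pi_*(R_y)},\qquad
\Pi_w=\frac{\E_*[wR_Y]\,\Pi_*}{M(w)},\qquad
\tau(w)=M(w)\,\Pi_w(\Lambda_*).
\end{equation}
We also use the following functions of $y$:
\[
u=U(y)-U(x_*),\qquad \Xi=\bar H(y)-\bar H(x_*)\in\cC,\qquad s=n^{-1/4}\xi^{1/2},\qquad \rho=\|u\|+s.
\]
Note that $\|\Xi\|\le C\xi$, and that $s\to0$ uniformly on $\cG$. The next five lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] Define $\xi^\theta$ like $\xi$, with centering under $P_\theta$. Then $\sup_{n,\theta}\E_\theta(\xi^\theta)^q<\infty$ for all $q$. Moreover $\xi\le\xi^\theta+C\sqrt n\|\theta-\theta_*\|$ and $\sqrt n\|\wh\theta-\theta\|\le C\xi^\theta$.
\item[(b)] The total variation distance between $\Pi_y$ and $N(\cI^{-1}U(y),\cI^{-1})$ tends to zero uniformly on $\cG$.
\item[(c)] The density of $\Pi_*$ is at most $C\Lambda_*(z)$, and $\Lambda_*(z)\le Ce^{-c\|z\|^2}$. Also $\Lambda_*(z)\to\exp(U_*^Tz-z^T\cI z/2)$ uniformly.
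\item[(d)] If $\cD(w_n)\to0$, then $\tau(w_n)=(c_\cI+o(1))\,M(w_n)/\phi_*$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:taylor}
The function $r_y=\log R_y$ satisfies $r_y(0)=0$ and
\[
\nabla r_y(0)=u,\qquad \nabla^2r_y(0)=n^{-1/2}(\Xi+\Gamma u),\qquad
\sup_z\|\nabla^jr_y\|\le Cn^{-(j-1)/2}\xi\le Cs^j\quad(2\le j\le j_0).
\]
There is $c_0>0$ such that, if $\rho\le c_0$ and $0\le K<j_0$, then $R_y$ differs from its degree-$K$ Taylor polynomial at $0$ by at most $C\rho^{K+1}$ in $L_1(\Pi_*)$.
\end{lemma}

Let $T=T_n\succ0$ satisfy $\|T\|\to0$ and $\|T^{-1}\|=o(\sqrt n)$, and put $v=T^{-1}u$. We call functions $F_n$ on $\cX^n$ \emph{tame with limit $F$} if $F$ is continuous on $\R^d\times\cC$,
\[
|F_n|\le C\xi^C\one\{\|v\|\le C\xi\},
\]
and $F_n-F(v,\Xi)\to0$ uniformly on $\{\xi\le L,\ \|v\|\le L\}$ for each $L$.

\begin{lemma}\label{lem:llt}
For all $C$ and $q$, $\E_*[\xi^q\one\{\|v\|\le C\xi\}]\lesssim\det T$. If $F_n$ is tame with limit $F$, then $\E_*F_n/(\phi_*\det T)\to\int F\,\dd\lambda$.
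\end{lemma}

\begin{lemma}\label{lem:bal}
\leavevmode
\begin{enumerate}
\item[(a)] Let $w_n^0$ be rules. Let $g_n,\wt g_n$ be vector-valued functions of a common fixed dimension, with $\wt g_n$ uniformly bounded on $\{w_n^0>0\}$. Suppose that $\E_*[w_n^0g_n]=o(\det T)$ and that $\E_*[w_n^0g_n\wt g_n^T]/\det T$ has an invertible limit. Then there are $a_n\to1$ and $b_n\to0$ such that $w_n=a_n(1-b_n^T\wt g_n)w_n^0$ is a rule and $\E_*[w_ng_n]=0$.
\item[(b)] Let $w_n$ be rules that vanish outside $\cG\cap\{\|v\|\le C\}$ and satisfy $\E_*w_n\gtrsim\det T$. Write $\E_\nu f=\E_*[w_nf]/\E_*w_n$. Then $\cD(w_n)$ and $|M(w_n)/\E_*w_n-1|$ are at most
\[
C_0\sum_{j=1}^K\|\E_\nu\nabla^jR_Y(0)\|+O\big((\|T\|+n^{-1/4})^{K+1}\big),
\]
where $C_0$ does not depend on $T$ or $w_n$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:test}
Let $Q_n$ be polynomials on $\R^d$ of degree at most $K$, with $Q_n(0)=0$, that converge to a polynomial $Q\le0$. There is a constant $C_1$ with the following property. Fix $c\in(0,c_0]$, $q>0$ and a sequence $n^{-q}\le\epsilon_n\to0$. For large $n$, every rule satisfies
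\[
\Big(1-\frac{C_1\cD(w)}{\epsilon_n}\Big)M(w)\le\E_*[w\,\Phi_n]+n^{-q},
\]
where
\[
\Phi_n(y)=\one_\cG\,\one\{\rho\le c\}\Big\{1+C_1\rho+\frac{Q_n(\nabla)R_y(0)+C_1\rho^{K+1}}{\epsilon_n}\Big\}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:order}}

Write $\delta=\delta_n$. Let $A_n$ attain the maximum in $\Delta_n(\delta)$, and put $V=\delta I_d+A_n\succ0$. The first-order condition for $\log\det$ gives
\[
\tr(V^{-1}A)\le\tr(V^{-1}A_n)=d-\delta\tr V^{-1}\qquad\text{for }A\in\cC,\ \|A\|\le n^{-1/2}.
\]
Consequently
\begin{equation}\label{eq:kkt}
\delta\tr V^{-1}\le d,\qquad |\tr(V^{-1}A)|\le d\sqrt n\,\|A\|\quad\text{for all }A\in\cC.
\end{equation}
Also $\|V\|\lesssim\delta+n^{-1/2}$. So any fixed positive multiple of $V^{1/2}$ is an admissible $T$.

\paragraph{Upper bound.}
Take $T=V^{1/2}$, $K=4$ and
\[
Q_n(a)=-\delta\,a^TV^{-1}a+\delta n^{-1/2}\tr\big(V^{-1}(\Gamma a)\big)-\|a\|^4.
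\]
By \eqref{eq:kkt}, $Q_n$ converges along a subsequence to a nonpositive polynomial. Lemma~\ref{lem:taylor} gives $\nabla^2R_y(0)=uu^T+n^{-1/2}(\Xi+\Gamma u)$ and $\nabla^4R_y(0)=u^{\otimes4}+O(s^2\rho^2)$. Therefore
\[
Q_n(\nabla)R_y(0)=-\delta\|v\|^2-\delta n^{-1/2}\tr(V^{-1}\Xi)-\|u\|^4+O(s^2\rho^2).
\]
The second term is $O(\delta\xi)$ by \eqref{eq:kkt}. If $\rho\le c$ and $c$ is small, Young's inequality gives
\[
-\|u\|^4+O(s^2\rho^2)+C_1\rho^5\le Cs^4=C\xi^2/n\le C\delta\xi^2.
\]
With $\epsilon_n=2C_1\delta$ we obtain $\Phi_n\le\big(C\xi^2-\|v\|^2/(2C_1)\big)_+$. By Lemma~\ref{lem:test} with $q=d+1$ and Lemma~\ref{lem:llt}, rules with $\cD(w_n)\le\delta$ have $M(w_n)\lesssim\det T+n^{-d-1}$. Since $\det T=\Delta_n(\delta)\ge n^{-d/2}$, Lemma~\ref{lem:basic}(d) gives $\tau(w_n)\lesssim\Delta_n(\delta)$.

\paragraph{Lower bound.}
Take $T=(\eta V)^{1/2}$ for a small constant $\eta>0$, and assume $\sqrt nA_n\to A$. Choose nonzero, continuous, compactly supported functions $\omega_1$ on $\R^d$ and $\omega_2$ on $\cC$, with values in $[0,1]$, as follows. The function $\omega_1$ is radial and is proportional to a density with covariance $I_d$. The law of $G-H_*$ reweighted by $\omega_2$ has mean $-\eta A$; a symmetric bump divided by the Gaussian density does this. Put $w_n^0=\omega_1(v)\omega_2(\Xi)\one_\cG$.

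In coordinates on $\cC$, let $g_n=\wt g_n$ list the distinct entries of
\[
v,\qquad vv^T-I_d,\qquad v^{\otimes3},\qquad v\otimes\Xi,\qquad \Xi+\eta\sqrt nA_n.
\]
Their limits are linearly independent polynomials with integral zero against $\omega_1\omega_2\lambda$. By Lemma~\ref{lem:llt}, Lemma~\ref{lem:bal}(a) applies. It yields rules with $\E_*w_n\asymp\det T$ and $\E_\nu g_n=0$. Since $\E_\nu\xi=O(1)$, Lemma~\ref{lem:taylor} gives
\[
\E_\nu\nabla R_Y(0)=0,\qquad \E_\nu\nabla^2R_Y(0)=\eta V-\eta A_n=\eta\delta I_d,\qquad
\E_\nu\nabla^3R_Y(0)=O\big(n^{-1/2}\|V\|+n^{-1}\big)=o(\delta).
\]
In Lemma~\ref{lem:bal}(b) with $K=3$, the remainder is $O(\delta^2+1/n)=o(\delta)$. Thus $\cD(w_n)\le C_0\sqrt d\,\eta\delta+o(\delta)\le\delta$ if $\eta$ is small. Finally $\tau(w_n)\asymp M(w_n)\asymp\det T\asymp\Delta_n(\delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp} and Corollary~\ref{cor}}

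From now on $\sigma=n^{-1/4}$ and $T=\sigma I_d$. Put $B_{n,\alpha}(y)=\sigma^{-|\alpha|}\partial^\alpha R_y(0)$. By Lemma~\ref{lem:taylor}, the derivatives of $\zeta\mapsto r_y(\zeta/\sigma)$ at zero are $v$, then $\Xi+\sigma\Gamma v=O(\xi)$, then $O(\sigma^{j-2}\xi)$ for $j\ge3$. Hence, for $|\alpha|\ge1$,
\begin{equation}\label{eq:B}
|B_{n,\alpha}-v^\alpha|\le C(\|v\|+\xi)^{|\alpha|-1},\qquad
B_{n,\alpha}-B_\alpha(v,\Xi)\to0\ \text{ uniformly on }\{\xi,\|v\|\le L\}.
\end{equation}

\paragraph{Step 1: part (b).}
For $A\prec0$ we have
\[
\int e^{v^TA^{-1}v/2}\,e^{\zeta^Tv+\zeta^TA\zeta/2}\,\dd v=\det(-2\pi A)^{1/2}\qquad\text{for all }\zeta.
\]
Differentiating in $\zeta$ gives
\begin{equation}\label{eq:mvp}
\int e^{v^TA^{-1}v/2}B_\alpha(v,A)\,\dd v=0\qquad(A\prec0,\ |\alpha|\ge1).
\end{equation}
Let $\omega_\circ(v,A)=\one\{A\prec0\}e^{v^TA^{-1}v/2}\in[0,1]$. For $P\in\cH_m$,
\[
\int(1+P)_+\,\dd\lambda\ge\int\omega_\circ(1+P)\,\dd\lambda=\int\omega_\circ\,\dd\lambda.
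\]
This is the stated bound. It is positive under definite curvature, because $\{A\in\cC:A\prec0\}$ is then nonempty and open in $\cC$.

Otherwise, separating $\cC$ from the open cone of positive definite matrices gives a nonzero $N\succeq0$ orthogonal to $\cC$. Take $P=-\tr\{(I_d+bN)(vv^T+A)\}\in\cH_1$. For $A\in\cC$ it equals $-v^T(I_d+bN)v-\tr A$. So $\int(1+P)_+\dd\lambda=C\det(I_d+bN)^{-1/2}$, which tends to zero as $b\to\infty$.

\paragraph{Step 2: the upper bound.}
For $P=\sum c_\alpha B_\alpha\in\cH_m$, let $P^{\rm top}(v)=\sum_{|\alpha|=2m}c_\alpha v^\alpha$. This is the part of $P$ of degree $2m$ in $v$. Call $P$ \emph{coercive} if $P^{\rm top}<0$ away from the origin. A coercive $P$ has $\int(1+P)_+\dd\lambda<\infty$. Conversely, finiteness of this integral forces $P^{\rm top}\le0$, and then every proper convex combination of $P$ with a coercive polynomial is coercive. By convexity, the infimum in \eqref{eq:kappa} may be restricted to coercive $P$.

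Let $\cD(w_n)=o(n^{-m/2})$. By Lemma~\ref{lem:llt}, along a subsequence the measures
\[
(\phi_*\sigma^d)^{-1}\,\E_*\big[w_n\one\{(v,\Xi)\in\cdot\,\}\big]
\]
converge vaguely to $\omega_\infty\lambda$, where $0\le\omega_\infty\le1$. We claim that along this subsequence
\begin{equation}\label{eq:conv}
\limsup_n n^{d/4}\tau(w_n)\le c_\cI\int\omega_\infty(1+P)\,\dd\lambda\qquad\text{for every coercive }P\in\cH_m.
\end{equation}

Apply Lemma~\ref{lem:test} with $K=2m$, $\epsilon_n=\sigma^{2m}$, $q=m+d$, and $Q_n(a)=\sum c_\alpha\sigma^{2m-|\alpha|}a^\alpha\to P^{\rm top}(a)$. Since $\rho/\sigma=\|v\|+\xi^{1/2}$,
\[
\Phi_n=\one_\cG\,\one\{\rho\le c\}\Big\{1+C_1\rho+\sum c_\alpha B_{n,\alpha}+C_1\rho\,(\|v\|+\xi^{1/2})^{2m}\Big\}.
\]
For small $c$, coercivity and \eqref{eq:B} give $\Phi_n\le(C\xi^{2m}-c'\|v\|^{2m})_+$ with $c'>0$. Let $\psi_L(v,\Xi)$ be continuous compactly supported cutoffs in $[0,1]$, increasing in $L$ and equal to one on the ball of radius $L$. Where $\Phi_n>0$ and $\psi_L<1$ we have $\xi\gtrsim L$. So Lemma~\ref{lem:llt} gives
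\[
\E_*[w_n\Phi_n(1-\psi_L)]\le C\sigma^d/L.
\]
By \eqref{eq:B}, the function $|\Phi_n-1-P(v,\Xi)|\psi_L$ is tame with limit zero. Hence
\[
\limsup_n\frac{\E_*[w_n\Phi_n]}{\phi_*\sigma^d}\le\int\omega_\infty(1+P)\psi_L\,\dd\lambda+\frac CL.
\]
Let $L\to\infty$, using monotone convergence for the positive and negative parts. Lemmas~\ref{lem:test} and~\ref{lem:basic}(d) now give \eqref{eq:conv}. Since $\omega_\infty(1+P)\le(1+P)_+$, we conclude that
\begin{equation}\label{eq:upper}
\cD(w_n)=o(n^{-m/2})\quad\Longrightarrow\quad\limsup_n n^{d/4}\tau(w_n)\le\kappa_m.
\end{equation}
Without definite curvature this proves (a), because $\kappa_m=0$.

\paragraph{Step 3: duality.}
Assume definite curvature. For fixed $A$, $B_\alpha(\cdot,A)$ equals $v^\alpha$ plus terms of lower degree, so these polynomials are linearly independent. Together with \eqref{eq:mvp}, this shows:
\begin{equation}\label{eq:sign}
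\text{if }A\prec0,\text{ every nontrivial combination of the }B_\alpha(\cdot,A),\ |\alpha|\ge1,\text{ takes both signs.}
\end{equation}
Let $B=(B_\alpha)_{1\le|\alpha|\le2m}$. Let $\mathcal W$ be the set of continuous compactly supported functions $\omega:\R^d\times\cC\to[0,1]$. The convex set $\{\int\omega B\,\dd\lambda:\omega\in\mathcal W\}$ contains $0$. If $0$ were not interior, a supporting hyperplane would give $e\ne0$ with $e^TB\ge0$ on $\R^d\times\cC$, contrary to \eqref{eq:sign}.

On this set define
\[
\Psi(b)=\sup\Big\{\int\omega\,\dd\lambda:\ \omega\in\mathcal W,\ \int\omega B\,\dd\lambda=b\Big\}.
\]
This function is concave. It is finite, because $\int\omega(1+P)\,\dd\lambda\le\int(1+P)_+\dd\lambda<\infty$ for a coercive $P$. So it has a supergradient $-e$ at $0$, which means that $\int\omega(1+e^TB)\,\dd\lambda\le\Psi(0)$ for all $\omega\in\mathcal W$. Taking the supremum over $\omega$ gives
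\[
\kappa_m\le c_\cI\int(1+e^TB)_+\,\dd\lambda\le c_\cI\Psi(0).
\]

\paragraph{Step 4: the construction.}
Fix $0<t<\kappa_m$. By Step~3 there is $\omega\in\mathcal W$ with $\int\omega B\,\dd\lambda=0$ and $c_\cI\int\omega\,\dd\lambda>t$. Since $B_\alpha(-v,A)=(-1)^{|\alpha|}B_\alpha(v,A)$, we may symmetrize $\omega$ in $v$. Then $\int\omega B_\alpha\,\dd\lambda=0$ for $1\le|\alpha|\le2m+1$.

Take $w_n^0=\omega(v,\Xi)\one_\cG$ and $g_n=\wt g_n=(B_{n,\alpha})_{1\le|\alpha|\le2m+1}$. These functions are bounded on $\{w_n^0>0\}$, because there $(v,\Xi)$ is bounded and $\sigma\xi\le1$. By \eqref{eq:B}, Lemma~\ref{lem:llt} and linear independence, Lemma~\ref{lem:bal}(a) applies. The resulting rules have $\E_\nu\nabla^jR_Y(0)=0$ for $1\le j\le2m+1$. Lemmas~\ref{lem:bal}(b), \ref{lem:llt} and~\ref{lem:basic}(d) give
\begin{equation}\label{eq:lower}
\cD(w_n)=O(n^{-(m+1)/2}),\qquad n^{d/4}\tau(w_n)\to c_\cI\int\omega\,\dd\lambda>t.
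\end{equation}
With \eqref{eq:upper}, this proves (a).

The construction also works for $m=0$ in every model, with any $\omega\in\mathcal W$ that is even in $v$ and has a large enough integral. Corollary~\ref{cor} follows from \eqref{eq:upper}, applied along subsequences, and from \eqref{eq:lower} with $m-1$ in place of $m$. \qed

\subsection{Proof of Theorem~\ref{thm:dim}}

Let $\wh z=\sqrt n(\wh\theta-\theta_*)$. By Lemma~\ref{lem:basic}(a), $\|\wh z\|\le C\xi$, so the MLE is interior on $\cG$. Put $\Gamma'=\E_*\nabla^3\ell(X,\theta_*)$. Expanding the likelihood equation and the Hessian gives, on $\cG$,
\[
\cI\wh z=U+O(n^{-1/2}\xi^2),\qquad
-n^{-1/2}\wh J=-\sqrt n\,\cI+\bar H+\Gamma U+\Gamma'\wh z+O(n^{-1/2}\xi^2).
\]
Let $t=\tr(\Omega\Xi)$. Subtracting the same expansions for $x_*$ gives
\begin{equation}\label{eq:mle}
\begin{aligned}
\wt v&:=\cI\{S_0(y)-S_0(x_*)\}=v+O(\sigma\xi^2),\\
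\wt t&:=-n^{-1/2}\tr\big(\Omega\{\wh J(y)-\wh J(x_*)\}\big)=t+O(\sigma\|v\|+\sigma^2\xi^2).
\end{aligned}
\end{equation}
Here $\sigma\xi^2\to0$ uniformly on $\cG$. The pair $(\wt v,\wt t)$ is a fixed linear function of $S_\Omega(y)-S_\Omega(x_*)$.

\paragraph{Part (a).}
Fix an integer $K\ge\max(4q,1)$. When $\Xi$ has the law of $G-H_*$, Gaussian regression gives $\Xi=tA_1+\Xi'$, where
\[
A_1=\E[\tr(\Omega G)\,G]/\Var(\tr(\Omega G))\succ0
\]
and $\Xi'$ is independent of $t$. Let $\wt B_\alpha(v,t)=\E B_\alpha(v,tA_1+\Xi')$ for $1\le|\alpha|\le K$. By the generating function, $\wt B_\alpha$ equals $B_\alpha(v,tA_1)$ plus a combination of the $B_\beta(v,tA_1)$ with $|\beta|<|\alpha|$. If $\wt P=\sum c_\alpha\wt B_\alpha$ is a nontrivial combination with highest order $j$, then
\[
\lim_{r\to\infty}r^{-j}\wt P(rv,-r^2)=\sum_{|\alpha|=j}c_\alpha B_\alpha(v,-A_1).
\]
By \eqref{eq:sign}, $\wt P$ takes both signs. In particular, the $\wt B_\alpha$ are linearly independent.

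Consider the vectors $\int\omega(v,t)\wt B\,\dd\lambda$, with $\omega\ge0$ Lipschitz and compactly supported in $\R^{d+1}$. They form a convex cone that lies in no half-space, so the cone is the whole space. Adding two weights that give opposite nonzero vectors, and rescaling, we find a nonzero $\omega\le1$ with $\int\omega\wt B\,\dd\lambda=0$.

Apply Lemma~\ref{lem:bal}(a) with
\[
w_n^0=\omega(\wt v,\wt t),\qquad g_n=\one_\cG\,(B_{n,\alpha})_{1\le|\alpha|\le K},\qquad \wt g_n=\wt B(\wt v,\wt t).
\]
Its hypotheses hold by \eqref{eq:B}, \eqref{eq:mle} and Lemma~\ref{lem:llt}: the two limits are $\phi_*\int\omega\wt B\,\dd\lambda=0$ and $\phi_*\int\omega\wt B\wt B^T\dd\lambda\succ0$. The resulting $w_n$ are kernel rules on $S_\Omega$. By Lemma~\ref{lem:bal}(b), $\cD(w_n\one_\cG)=O(\sigma^{K+1})$ and $M(w_n\one_\cG)\asymp\sigma^d$.

It remains to bound the part outside $\cG$. If $\sqrt n\|\theta-\theta_*\|\le n^{1/40}$, then $Y\notin\cG$ implies $\xi^\theta\gtrsim n^{1/20}$. If $\sqrt n\|\theta-\theta_*\|>n^{1/40}$, then $w_n(Y)>0$ implies $\|\wh z\|\le C$, and hence $\xi^\theta\gtrsim n^{1/40}$. So by Lemma~\ref{lem:basic}(a) and (c),
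\[
M(w_n\one_{\cG^c})\le Cn^{d/2}\sup_\theta\E_\theta[w_n\one_{\cG^c}]
\]
decays faster than every power of $n$. By \eqref{eq:id}, adding this part changes $\cD$ by at most $CM(w_n\one_{\cG^c})/M(w_n)$. Lemma~\ref{lem:basic}(d) completes the proof of (a).

\paragraph{Part (b).}
Fix a vector $e\neq0$. Put $a=e^TH_*e$ and $b=\Var(e^TGe)$, so that $b>0$ by definite curvature. The even entire function
\[
f(x)=\exp(ax^2/2-bx^4/8)
\]
tends to zero along the real line. Hence $f^{(2j)}(0)<0$ for some $j\ge1$. Let $m=j+1$ and $q=m$.

Suppose kernel rules on $S_0$ have $\cD(w_n)=O(n^{-q})$, and that $n^{d/4}\tau(w_n)$ is bounded away from zero along a subsequence. By the Arzel\`a--Ascoli theorem, we may assume $k_n\to k_\infty$ locally uniformly. By \eqref{eq:mle} and Lemma~\ref{lem:llt}, the limit in Step~2 is $\omega_\infty=k_\infty(\cI^{-1}v)$, a function of $v$ alone.

By \eqref{eq:conv}, $\int\omega_\infty(1+P)\,\dd\lambda>0$ for every coercive $P\in\cH_m$. So $\omega_\infty$ is nonzero and $\int\omega_\infty(v)\|v\|^{2m}\dd v<\infty$. Adding any multiple of $B_\alpha$ with $1\le|\alpha|<2m$ preserves coercivity. Therefore $\int\omega_\infty B_\alpha\,\dd\lambda=0$ for these $\alpha$.

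Let $W$ have density proportional to $\omega_\infty$. In terms of the generating function at $\zeta=xe$, the last identity says that
\[
\E e^{x\,e^TW}\cdot\E e^{x^2e^T(G-H_*)e/2}=1
\]
as formal series in $x$, up to order $2m-1$. The second factor is $1/f(x)$. Hence $\E(e^TW)^{2j}=f^{(2j)}(0)<0$, which is impossible. \qed

\section{Proof of Technical Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:basic}}

For $q>d$, Sobolev's inequality bounds $\sup_\Theta|g|^q$ by $C\int_\Theta(|g|^q+\|\nabla g\|^q)$. Apply it to the centered sums in $\xi^\theta$, and use the Marcinkiewicz--Zygmund inequality at each point. This gives the moment bound. Integrating $\nabla p=p\nabla\ell$ along a segment and using Cauchy--Schwarz gives
\[
\|\E_\theta\nabla^j\ell(X,\theta')-\E_*\nabla^j\ell(X,\theta')\|\le C\|\theta-\theta_*\|,
\]
which compares $\xi$ with $\xi^\theta$. Splitting a log-likelihood ratio into its mean and its centered part gives
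\begin{equation}\label{eq:quad}
\sum_i\{\ell(y_i,\theta')-\ell(y_i,\theta)\}\le\xi^\theta\sqrt n\,\|\theta'-\theta\|-cn\|\theta'-\theta\|^2.
\end{equation}
Taking $\theta'=\wh\theta$ completes (a).

Taylor's theorem gives
\[
\big|\log\Lambda_y(z)-U(y)^Tz+\tfrac12z^T\cI z\big|\le Cn^{-1/2}(\xi\|z\|^2+\|z\|^3).
\]
On $\cG$, this tends to zero uniformly for $\|z\|\le n^{1/10}$. For larger $z$, both $\Lambda_y$ and its Gaussian approximation are at most $e^{-c\|z\|^2}$, by \eqref{eq:quad} and $\|U\|\le\xi$. The integral of the Gaussian approximation is bounded below. Since $\pi$ is positive and continuous, (b) follows. The same bounds with $\xi(x_*)=O(1)$ give (c).

For (d), let $\Lambda_\infty$ be the limit of $\Lambda_*$, and let $\Pi_\infty=N(z_*,\cI^{-1})$. The reproducing kernel Hilbert space (RKHS) of a Gaussian kernel is dense in $C_0(\R^d)$. So for either discrepancy, $\cD(w_n)\to0$ implies
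\[
\Pi_{w_n}(\Lambda_*)\to\Pi_\infty(\Lambda_\infty)=2^{-d/2}e^{U_*^T\cI^{-1}U_*/2}=c_\cI/\phi_*.
\]
Now use \eqref{eq:id}. \qed

\subsection{Proof of Lemma~\ref{lem:taylor}}

The formulas at zero follow from the definitions of $U$ and $H$. In $\nabla^jr_y$, the centering terms for $y$ and $x_*$ cancel. This gives the bound $n^{-(j-1)/2}\{\xi(y)+\xi(x_*)\}$. It is at most $Cs^j$ for $j\ge2$, because $(j-1)/2\ge j/4$ and $\xi\ge1$.

Let $\rho\le1$. On the segment from $0$ to $z$ we have $\|\nabla r_y\|\le C\rho(1+\|z\|)$ and $r_y\le\rho\|z\|+C\rho^2\|z\|^2$. By the chain rule, on this segment
\[
\|\nabla^{K+1}R_y\|\le C\rho^{K+1}(1+\|z\|)^{K+1}e^{\rho\|z\|+C\rho^2\|z\|^2}.
\]
For small $\rho$, the Gaussian bound in Lemma~\ref{lem:basic}(c) dominates the exponential. Integrating the Taylor remainder gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:llt}}

Let $\chi(v)=\int e^{\mathrm i a^Tv}\wh\chi(a)\,\dd a$ be integrable, with $\wh\chi$ continuous and compactly supported. For $A\in\cC$,
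\begin{equation}\label{eq:fourier}
\frac{\E_*[\chi(v)e^{\mathrm i\tr(A\bar H)}]}{\det T}
=\int\wh\chi(Ta)\,e^{-\mathrm ia^TU(x_*)}\,\E_*\big[e^{\mathrm ia^TU+\mathrm i\tr(A\bar H)}\big]\,\dd a.
\end{equation}
On the support of the integrand, $\|a\|=o(\sqrt n)$. The score and $H$ are centered and uncorrelated, with nondegenerate joint covariance on $\R^d\times\cC$. So the characteristic function has modulus at most $e^{-c\|a\|^2}$ there. By the central limit theorem and dominated convergence, \eqref{eq:fourier} tends to $\phi_*\,\E[e^{\mathrm i\tr(AG)}]\int\chi$.

There is such a function $\chi_0$ that is positive everywhere. For example, take a product over coordinates of sums of two Fej\'er kernels with incommensurable scales. Apply the limit to $\chi(v)=\chi_0(v)e^{\mathrm ib^Tv}$ for all $b$, and use L\'evy's continuity theorem. This gives
\begin{equation}\label{eq:vague}
\frac{\E_*F(v,\Xi)}{\phi_*\det T}\to\int F\,\dd\lambda\qquad\text{for continuous compactly supported }F.
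\end{equation}

Next split the sample into two halves. Write $U=U'+U''$ and $\xi\le\xi'+\xi''$ for their contributions. Formula \eqref{eq:fourier} for a half-sample, with $A=0$ and $\chi=\chi_0$, gives
\[
\sup_b\PP_{\theta_*}\big(\|T^{-1}(U'-b)\|\le1\big)\le C\det T,
\]
and likewise for $U''$. To bound the term involving $\xi''$, condition on the second half and cover a ball of radius $r\ge1$ by $Cr^d$ unit balls. Treat $\xi'$ symmetrically. By the moment bound in Lemma~\ref{lem:basic}(a),
\[
\E_*[\xi^q\one\{\|v\|\le r\}]\le C_qr^d\det T.
\]
Using this with exponent $q+d+1$ on the sets $\{2^j\le\xi<2^{j+1}\}$, and summing over $j$, proves the first claim.

Finally, let $F_n$ be tame, and let $\psi_L$ be the cutoffs from Step~2. Where $F_n\ne0$ and $\psi_L<1$ we have $\xi\gtrsim L$. So $\E_*[|F_n|(1-\psi_L)]\le C\det T/L$. Splitting according to whether $\xi\le L'$, and then letting $L'\to\infty$, shows that $\E_*[|F_n-F(v,\Xi)|\psi_L]=o(\det T)$. By \eqref{eq:vague}, $\int|F|\psi_L\,\dd\lambda$ is bounded in $L$, so $F$ is integrable. Applying \eqref{eq:vague} to $F\psi_L$ and letting $L\to\infty$ finishes the proof. \qed

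\subsection{Proof of Lemma~\ref{lem:bal}}

For (a), take $b_n=\E_*[w_n^0g_n\wt g_n^T]^{-1}\E_*[w_n^0g_n]$, which tends to zero. Take $a_n=(1+\sup|b_n^T\wt g_n|)^{-1}$, with the supremum over $\{w_n^0>0\}$.

For (b), let $\bar R=\E_\nu R_Y$. By \eqref{eq:id}, $\Pi_{w_n}=\bar R\,\Pi_*/\Pi_*(\bar R)$ and $M(w_n)/\E_*w_n=\Pi_*(\bar R)$. So both quantities to be bounded are at most a constant times $\Pi_*|\bar R-1|$. Where $w_n>0$, we have $\rho\le c_0$ and $\rho\le C(\|T\|+n^{-1/4})\xi$. By Lemma~\ref{lem:llt}, $\E_\nu\xi^{K+1}=O(1)$. Now average the expansion in Lemma~\ref{lem:taylor} under $\E_\nu$. The constant $C_0$ depends only on $d$, $K$, $\wt h$ and bounds on the moments of $\Pi_*$. \qed

\subsection{Proof of Lemma~\ref{lem:test}}

\paragraph{The test function.}
Let $g(z)=\exp\{-\|z-z_*\|^2/(2\wt h^2)\}$. Let $\mathcal V$ be the space of constants plus polynomial multiples of $g$. These multiples are combinations of derivatives of $g$, so they are bounded and lie in the RKHS. Thus for either discrepancy,
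\begin{equation}\label{eq:dual}
|\Pi_w(f)-\Pi_*(f)|\le C\,\cD(w),
\end{equation}
uniformly for $f$ in a bounded subset of a finite-dimensional subspace of $\mathcal V$.

Let $\mathsf Sf(a)$ be the mean of $f$ under $N(z_*+\cI^{-1}a,\cI^{-1})$. Then $\mathsf Sg$ is a multiple of $e^{-\beta}$, where $\beta$ is a positive definite quadratic form. Since $\mathsf S\nabla f=\cI\,\nabla\mathsf Sf$, the image $\mathsf S\mathcal V$ consists of all constants plus polynomial multiples of $e^{-\beta}$. With $\Pi_\infty=N(z_*,\cI^{-1})$ and $\varphi(a)=\Pi_\infty(e^{a^Tz})$, we also have
\[
\Pi_\infty(fe^{a^Tz})=\varphi(a)\,\mathsf Sf(a).
\]
Let $p_K$ be the degree-$K$ Taylor polynomial of $(e^\beta/\varphi)^{1/2}$ at zero. Choose $f\in\mathcal V$ with
\[
\mathsf Sf=F:=Q\,p_K^2\,e^{-\beta}-\Big(1-e^{-\beta}\sum_{j=0}^K\frac{\beta^j}{j!}\Big).
\]
Then $F<0$ away from the origin, and both $F$ and $f$ tend to $-1$ at infinity. Also $\varphi F=Q+O(\|a\|^{K+1})$, so $\Pi_\infty(fz^\alpha)=\partial^\alpha Q(0)$ for $|\alpha|\le K$.

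By Lemma~\ref{lem:basic}(b) and (c), $\Pi_*(fz^\alpha)\to\Pi_\infty(fz^\alpha)$, and the matrix $(\Pi_*(gz^{\alpha+\alpha'}))_{|\alpha|,|\alpha'|\le K}$ has a positive definite limit. Hence there are polynomials $q_n\to0$ of degree at most $K$ such that $f_n=f+q_ng$ satisfies
\begin{equation}\label{eq:moments}
\Pi_*(f_nz^\alpha)=\partial^\alpha Q_n(0)\qquad(|\alpha|\le K).
\end{equation}
In particular $\Pi_*(f_n)=0$. By \eqref{eq:id} and \eqref{eq:dual},
\begin{equation}\label{eq:split}
\Big(1-\frac{C_1\cD(w)}{\epsilon_n}\Big)M(w)\le M(w)\,\Pi_w\Big(1+\frac{f_n}{\epsilon_n}\Big)
=\E_*\Big[w(Y)\,\Pi_*\Big(\Big(1+\frac{f_n}{\epsilon_n}\Big)R_Y\Big)\Big].
\end{equation}

\paragraph{The three regions.}
We split the last expectation according to the value of $Y$.

First take $Y\notin\cG$. Outside a fixed ball in $z$ we have $f_n\le-1/2$, so $1+f_n/\epsilon_n\le0$ there. Inside the ball,
\[
\E_*[\one_{\cG^c}R_Y(z)]=\PP_\theta(\cG^c)/\Lambda_*(z)
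\]
decays uniformly faster than every power of $n$, by Lemma~\ref{lem:basic}(a) and (c). Since $\epsilon_n\ge n^{-q}$, this region contributes at most $n^{-q}$.

Next take $y\in\cG$ with $\rho>c$, so that $\|u\|>c/2$. By Lemma~\ref{lem:basic}(b), $\Pi_y(f_n)=F(u)+o(1)$ uniformly, which is below a negative constant. The inner integral in \eqref{eq:split} equals $\Pi_*(R_y)\{1+\Pi_y(f_n)/\epsilon_n\}$, and is therefore negative.

Finally take $y\in\cG$ with $\rho\le c$. Lemma~\ref{lem:taylor} at order zero gives $\Pi_*(R_y)\le1+C_1\rho$. At order $K$, together with \eqref{eq:moments} and the boundedness of $f_n$, it gives
\[
\Pi_*(f_nR_y)\le\sum_{|\alpha|\le K}\frac{\partial^\alpha Q_n(0)\,\partial^\alpha R_y(0)}{\alpha!}+C_1\rho^{K+1}=Q_n(\nabla)R_y(0)+C_1\rho^{K+1}.
\]
So the inner integral is at most $\Phi_n(y)$. The constant $C_1$ does not depend on $c$, $q$ or $\epsilon_n$. Adding the three contributions proves the lemma. \qed

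\end{document}
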